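# A short proof of Topsøe's inequalities for information divergence and triangular discrimination

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Topsøe proved that information divergence lies between 1/2 and log 2 times a dyadic sum of triangular discriminations. We obtain both bounds directly from Taylor's formula by cutting its kernel into tents. The proof uses no power series, no compensation identity and no estimate of an iteration remainder. It applies as it stands to any two probability measures, whether their divergence is finite or not. The same computation gives Topsøe's two identities for capacitory discrimination and its comparison with triangular discrimination.**

*Keywords*— **Information divergence, triangular discrimination, capacitory discrimination, Taylor's formula, Pinsker's inequality.**

## I. Introduction

Let $P$ and $Q$ be probability measures on a common measurable space, and put $M_k=2^{-k}P+(1-2^{-k})Q$. From triangular discrimination $\Delta$, Topsøe [9] formed the sum

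$$\Delta^*(P\|Q)=\sum_{k=0}^\infty 2^k\Delta(M_k,Q)$$

and showed that it determines information divergence $D$ up to a small factor:

$$\tfrac12\Delta^*(P\|Q)\le D(P\|Q)\le\log2\cdot\Delta^*(P\|Q).$$

The lower bound sharpens Pinsker's inequality.

The original proof passes through a third quantity, capacitory discrimination $C$, and through two infinite expansions. Our starting point is that $D$ is an integral and $\frac12\Delta^*$ is a midpoint rule for that integral. Comparing the two then amounts to adding two fractions. This is done in Section III. Section IV recovers the remaining assertions of Theorems 1–3 of [9], and Section V shows that the constants are optimal. Earlier work is discussed in Section VI; none of it is needed for the proofs.

## II. Definitions and auxiliary results

Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a $\sigma$-finite measure $\mu$, for instance counting measure on a finite alphabet. We discard the set where $p=q=0$. Logarithms are natural, $0\log(0/b)=0$, and $a\log(a/0)=\infty$ for $a>0$. Put

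$$D(P\|Q)=\int p\log\frac pq\,d\mu,\qquad \Delta(P,Q)=\int\frac{(p-q)^2}{p+q}\,d\mu .$$

Sums and integrals will be interchanged only when all terms are nonnegative, so the value $\infty$ is allowed throughout.

The mixture $P_t=tP+(1-t)Q$ has density $p_t=q+t(p-q)$. For $0<t<1$ this density is positive, and we define

$$\chi(t)=\int\frac{(p-q)^2}{p_t}\,d\mu .$$

We now express both $\Delta^*$ and $D$ through $\chi$.

*The letter $h$ always ranges over $\frac12,\frac14,\frac18,\dots$* If $2h=2^{-k}$, then $M_k=P_{2h}$ and

$$p_{2h}-q=2h(p-q),\qquad p_{2h}+q=2p_h. \tag{1}$$

Thus $2^k\Delta(M_k,Q)=h\chi(h)$, and

$$\Delta^*(P\|Q)=\sum_h h\,\chi(h). \tag{2}$$

Taylor's formula for $x\log x$ says that, for $a,b>0$,

$$a\log\frac ab-a+b=\int_0^1(1-t)\,\frac{(a-b)^2}{b+t(a-b)}\,dt. \tag{3}$$

This remains true for $a=0<b$, when both sides equal $b$, and for $b=0<a$, when both are infinite. Take $a=p$, $b=q$ and integrate. Since $\int(p-q)\,d\mu=0$, we get the known formula

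$$D(P\|Q)=\int_0^1(1-t)\,\chi(t)\,dt. \tag{4}$$

## III. A direct comparison of information divergence and triangular discrimination

*Theorem 1:* For all probability measures $P$ and $Q$ on a measurable space,

$$\tfrac12\Delta^*(P\|Q)\le D(P\|Q)\le\log2\cdot\Delta^*(P\|Q). \tag{5}$$

*Proof:* With $x_+=\max(x,0)$, put

$$w_h(t)=\Big(1-\frac t{2h}\Big)_+-\Big(1-\frac th\Big)_+ .$$

This is a tent over $[0,2h]$: it vanishes for $t\ge2h$, and $w_h(h\pm sh)=\frac12(1-s)$ for $0\le s\le1$. For fixed $0<t<1$, the sum $\sum_hw_h(t)$ has finitely many nonzero terms and telescopes to $1-t$. Insert this in (4), and substitute $t=h\pm sh$ on the two halves of each tent:

$$D(P\|Q)=\sum_h h\int_0^1(1-s)\,\frac{\chi(h-sh)+\chi(h+sh)}2\,ds. \tag{6}$$

Let $y_h=h(p-q)/p_h$. Then $|y_h|\le1$ by (1), and $p_{h\pm sh}=p_h(1\pm sy_h)$. Adding the two fractions gives, for $0\le s<1$,

$$\frac{\chi(h-sh)+\chi(h+sh)}2=\int\frac{(p-q)^2}{p_h}\cdot\frac{d\mu}{1-s^2y_h^2}. \tag{7}$$

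This lies between $\chi(h)$ and $\chi(h)/(1-s^2)$. Since

$$\int_0^1(1-s)\,ds=\frac12,\qquad\int_0^1\frac{1-s}{1-s^2}\,ds=\log2, \tag{8}$$

the term of index $h$ in (6) lies between $\frac12h\chi(h)$ and $\log2\cdot h\chi(h)$. Now use (2). ∎

Pinsker's inequality $D\ge\frac12V^2$, where $V=\int|p-q|\,d\mu$, follows at once. The Cauchy–Schwarz inequality gives $\chi(h)\ge V^2$, and so $\Delta^*\ge V^2$ by (2).

## IV. The connection with capacitory discrimination

Capacitory discrimination and triangular discrimination of order $\nu\ge1$ are

$$C(P,Q)=D(P\|P_{1/2})+D(Q\|P_{1/2}),\qquad \Delta_\nu(P,Q)=\int\frac{(p-q)^{2\nu}}{(p+q)^{2\nu-1}}\,d\mu .$$

Neither was needed above. To bring them in, we only have to identify the terms of (6).

*Theorem 2:* For all probability measures $P$ and $Q$ on a measurable space,

$$D(P\|Q)=\sum_{k=0}^\infty2^kC(M_k,Q), \tag{9}$$

$$\tfrac12\Delta(P,Q)\le C(P,Q)\le\log2\cdot\Delta(P,Q), \tag{10}$$

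$$C(P,Q)=\sum_{\nu=1}^\infty\frac{\Delta_\nu(P,Q)}{2\nu(2\nu-1)}. \tag{11}$$

*Proof:* Apply (3) with $b=p_h$, once with $a=q$ and once with $a=p_{2h}$, so that $a-b=\mp h(p-q)$. Adding and integrating, we find

$$C(P_{2h},Q)=h^2\int_0^1(1-s)\big(\chi(h-sh)+\chi(h+sh)\big)\,ds. \tag{12}$$

Hence the term of index $h$ in (6) equals $C(P_{2h},Q)/(2h)$, which proves (9).

For $h=\frac12$, formulas (12) and (7) give

$$C(P,Q)=\int\frac{(p-q)^2}{p+q}\left(\int_0^1\frac{1-s}{1-s^2y^2}\,ds\right)d\mu,\qquad y=\frac{p-q}{p+q}. \tag{13}$$

By (8), the inner integral lies between $\frac12$ and $\log2$, which proves (10). By the geometric series it equals $\sum_{\nu\ge1}y^{2\nu-2}/(2\nu(2\nu-1))$, which proves (11). ∎

## V. Best constants

*Theorem 3:* None of the constants in (5) and (10) can be improved, even on a two-letter alphabet.

*Proof:* For the lower bounds, take $P=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $Q=(\frac12,\frac12)$ with $0<\varepsilon<1$. All four quantities $D,\Delta^*,C,\Delta$ are positive and finite, and $|y_h|\le h\varepsilon/(1-h\varepsilon)\le\varepsilon$. By (6), (7) and (13), both $D/\Delta^*$ and $C/\Delta$ are at most $\frac12(1-\varepsilon^2)^{-1}$. Let $\varepsilon\to0$.

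The upper bound in (10) is attained by $P=(1,0)$, $Q=(0,1)$. For the upper bound in (5), take $P=(1,0)$ and $Q=(2^{-n},1-2^{-n})$ with $n\ge1$, so that $D=n\log2$. The first letter has $P_h$-probability at least $\max(h,2^{-n})$, and the second has $P_h$-probability $(1-h)(1-2^{-n})$. Therefore

$$h\chi(h)\le\min(1,2^nh)+2h .$$

Summing over $h$ gives $\Delta^*\le n+3$. Thus $D/\Delta^*\ge\frac n{n+3}\log2$, and we let $n\to\infty$. ∎

## VI. Discussion

All three theorems are results of [9]; what is offered here is the proof. In the numbering of [9], identity (11) is Theorem 1, inequality (10) is Theorem 2, and (9) and (5) make up Theorem 3. Optimality and the extension to general spaces are treated in the discussion section of that paper. Topsøe attributes (11) to Ryabko and reports that Pečarić found (10) and (11) independently.

The only earlier proof of (5) known to us is Topsøe's. It has four parts:

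1. Logarithms are expanded in power series and regrouped to give (11), and (10) is deduced.
2. The compensation identity gives $D(P\|Q)=C(P,Q)+2D(M_1\|Q)$, and this relation is iterated.
3. When $D<\infty$, the remainder $2^kD(M_k\|Q)$ is shown to tend to zero. On a general space this is done by splitting it into three terms, two of which need their own convergence argument.
4. The case $D=\infty$ is handled separately.

Melbourne's later sharpening of Pinsker's inequality [4, Section 4.1] uses the same iteration and refers to [9] for the limit. There are other approaches to (10), through entropy inequalities [9] or by comparing the functions that generate the two divergences [7], but these concern only the first part.

The proof in Section III keeps Topsøe's idea of telescoping over dyadic scales, and applies it to the kernel $1-t$ instead of the divergence. At each $t$ the sum is then finite and independent of $P$ and $Q$, so a piecewise linear identity replaces parts 2–4. The symmetry of the tents reduces part 1 to the addition of fractions in (7). The two expansions (9) and (11) become by-products.

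The tools themselves are classical. Up to normalization, the $w_h$ are the leftmost Faber–Schauder functions of each level [2]. The quantities $\chi(t)$ are the divergences of Györfi and Vajda [3]. Formula (4) is equation (28) of Nishiyama and Sason [5], who derive Pinsker's inequality from it and trace it to Audenaert [1], among others.

The closest relative of our lower bound is a known proof of Pinsker's inequality that applies Jensen's inequality to (3), with $2(1-t)$ as a probability density of mean $\frac13$; see Pollard [6] and Schmitt [8, Lemma 5.1]. That argument gives $D\ge\frac12\chi(\frac13)$. The lower bound in (5) results from applying Jensen's inequality to each tent separately. As $\chi$ is convex, $\sum_hh=1$ and $\sum_hh^2=\frac13$, formula (2) shows how the bounds are ordered:

$$D\ \ge\ \tfrac12\Delta^*\ \ge\ \tfrac12\chi(\tfrac13)\ \ge\ \tfrac12V^2 .$$
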